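# Disturbance Margins of the Constrained Linear Quadratic Regulator for Unstable Plants – A Spectral Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*— The continuous time infinite horizon linear quadratic regulator with a compact convex input set is considered for plants with an exponentially unstable mode. The question is whether its receding horizon implementation tolerates disturbances of one fixed size from all states at a given distance from the boundary of the null controllable region. A necessary and sufficient condition is obtained, under a normality assumption that is automatic for one input and for strictly convex input sets. For one input, every unstable pole $\mu$ and every pole $\lambda$ in the closed left half plane must satisfy $\operatorname{Re}\lambda+\operatorname{Re}\mu>0$ and $\operatorname{Im}\lambda\neq\operatorname{Im}\mu$; stable poles that cancel in the Hamiltonian system are exempt. When the condition fails, arbitrarily small disturbances expel some of these states from the region. For a linearized pendulum on a cart at distance $L$ from its target, the margin is $\exp(-\Theta(\sqrt L))$. For one input and simple imaginary poles, the condition also guarantees that a lookup table of the optimal feedback works with a mesh independent of the size of the initial state.**

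## I. INTRODUCTION

Much of the appeal of the linear quadratic regulator lies in the stability margins that optimality guarantees. See Kalman [10] and Safonov and Athans [14], and Doyle [4] for the loss of these margins under output feedback. With constraints, as in Scokaert and Rawlings [15] and Bemporad, Morari, Dua and Pistikopoulos [1], the guarantees are weaker. Continuity of the value function gives robustness on compact sets of initial states; see Grimm, Messina, Tuna and Teel [7] and Yu, Reble, Chen and Allgöwer [18]. Jadbabaie and Morse [9] obtain input-to-state stability globally for stable plants and locally for unstable ones. Kim, Yoon, Jadbabaie and De Persis [11] treat neutrally stable plants by means of a nonquadratic terminal cost.

For the continuous time regulator with input constraints ($\mathcal{CLQR}$), Goebel and Subbotin [5], [6] show that the optimal feedback can be tabulated throughout the null controllable region by integrating a Hamiltonian system backwards. In [5] the table is tested against noise in simulations, without an estimate of the errors it tolerates.

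Here we consider plants with an exponentially unstable mode. The null controllable region is then a cylinder, bounded in the unstable directions and unbounded in the others. No controller is robust near its boundary. We ask whether, for $\mathcal{CLQR}$, the distance from that boundary is all that matters, and we determine exactly when it is (Theorem 3.1, for normal problems). With one input the answer is read off the poles (Corollary 3.2). It does not involve the input weight, the saturation level or the sampling period. It is negative, for example, for every single input plant with an integrator and a real unstable pole.

The mechanism is visible in the Hamiltonian system. At large states the optimal input is nearly bang-bang, and its switching function is a sum of modes of a linear system. Inputs generated by the modes of the unstable part alone hold the state on the boundary of the null controllable region. The regulator is fragile if those modes decay no faster than some other mode, or if some other mode generates the same input. Otherwise the boundary repels optimal trajectories, uniformly in the size of the state.

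To our knowledge, neither direction of the criterion has been stated before. The obstruction differs from those of Trodden, Maestre and Ishii [17], which apply to all controllers. It comes from optimality, and a feedback that gives priority to the unstable part, in the spirit of Teel [16], need not approach the boundary. We borrow the monotonicity of convex Hamiltonian flows from Rockafellar [13] and the notion of a chain from Conley [3]. One borderline case uses a device familiar from linear flows on projective spaces; see Colonius and Kliemann [2]. The proofs use compactness and do not give numerical values for the margins.

## II. PRELIMINARIES AND THE MARGIN

The problem $\mathcal{CLQR}$ is to minimize

$$\int_0^\infty \ell(x,u)\,dt,\qquad \ell(x,u)=\tfrac12x^TMx+\tfrac12u^TRu,\quad M=C^TQC, \tag{1}$$

subject to $\dot x=Ax+Bu$ and $u(t)\in U$.

*Assumption 2.1: (standing assumption)*

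(i) *$Q$ and $R$ are symmetric and positive definite, $(A,B)$ is controllable, and $(A,C)$ is observable.*

(ii) *$U$ is compact and convex, and $0\in\operatorname{int}U$.*

(iii) *$A$ has an eigenvalue with positive real part.*

Let $V$ be the value function and $\rho(q)=\max_{u\in U}\{q\cdot u-\frac12u^TRu\}$. We use the following facts from [5, Sections II and III]; see also [6].

- $V$ is convex and lower semicontinuous. On $\operatorname{dom}V$ it has a locally Lipschitz gradient, and $|\nabla V(x_n)|\to\infty$ if $x_n$ tends to a point outside $\operatorname{dom}V$.
- One has $p(0)=-\nabla V(x(0))$ if and only if the solution of
$$\dot x=Ax+B\nabla\rho(B^Tp),\qquad \dot p=-A^Tp+Mx \tag{2}$$
tends to zero. Then $x(\cdot)$ is optimal, and $p(t)=-\nabla V(x(t))$ for all real $t$.
- The optimal feedback is $F(x)=\nabla\rho(-B^T\nabla V(x))$, and $V$ solves the Hamilton-Jacobi equation. Near $0$, $V$ is quadratic and $F$ is linear and exponentially stabilizing.

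We write $\Phi_t$ for the optimal flow and $q=B^Tp$. A sampling period $\Delta>0$ is fixed throughout. The letters $K$ and $c$ denote positive constants that may change from line to line. By observability there is $c_0>0$ such that, for every input,

$$\int_0^\Delta\ell(x,u)\,dt\ge c_0|x(0)|^2. \tag{3}$$

Choose coordinates $x=(x^s,x^c,x^u)$ in which $A=\operatorname{diag}(A_s,A_c,A_u)$, with spectra in the open left half plane, on the imaginary axis, and in the open right half plane. Split $p$ and $B$ accordingly, and let $a>0$ be the least real part of an eigenvalue of $A_u$.

The set $\operatorname{dom}V$ is the null controllable region. It equals $\{x: x^u\in\mathcal C\}$, where $\mathcal C$ is bounded, open and convex. (See [8, Chapter 2]; for general $U$, first steer $x^u$ to zero and then use a box contained in $U$.) The closure of $\mathcal C$ consists of the points

$$X[u]=-\int_0^\infty e^{-A_ut}B_uu(t)\,dt,\qquad u(t)\in U,$$

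and any input that keeps $x^u$ bounded has $x^u(0)=X[u]$. Let $h$ be the support function of $U$ and $g_\eta(t)=B_u^Te^{-A_u^Tt}\eta$. Computing the support function of $\mathcal C$ gives

$$\operatorname{dist}(X[u],\partial\mathcal C)=\min_{|\eta|=1}\int_0^\infty \big(h(g_\eta)-g_\eta\cdot u\big)\,dt. \tag{4}$$

Put $d(x)=\operatorname{dist}(x^u,\partial\mathcal C)$ and $\mathcal D_\varepsilon=\{x\in\operatorname{dom}V: d(x)\ge\varepsilon\}$. Constants may depend on $\varepsilon$ when $\mathcal D_\varepsilon$ is involved.

A *$\delta$-chain* is a sequence with $|z_{i+1}-\Phi_\Delta z_i|\le\delta$. It terminates if it leaves $\operatorname{dom}V$. Chains describe the receding horizon implementation. Suppose that at time $i\Delta$ the controller takes a point $z_i$ within $\delta$ of the state and applies, for one period, the input that is optimal for $z_i$. If the plant is $\dot x=Ax+Bu+w$ with $|w|\le\delta$, the $z_i$ form a $K\delta$-chain. Conversely, every $\delta$-chain is produced, with exact measurements, by a disturbance with $|w|\le K\delta$.

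*Definition 2.2: (margin)* The *margin* $\delta^*(x)$ is the supremum of those $\delta$ for which every $\delta$-chain from $x$ stays in $\operatorname{dom}V$ and is bounded. It is *uniform* if $\inf_{\mathcal D_\varepsilon}\delta^*>0$ for every $\varepsilon>0$.

Dropping the input from (2) leaves, for $\zeta=(x,p)$, the linear system

$$\dot\zeta=\mathbf H\zeta,\qquad \mathbf H=\begin{bmatrix}A&0\\ M&-A^T\end{bmatrix}. \tag{5}$$

Call $B^Tp(\cdot)$ the *output* of a solution. Let $Z$ be the spectral subspace of $\mathbf H$ for the closed left half plane, and let $\mathcal F$ be the space of outputs of solutions in $Z$, with any norm. This space is finite dimensional, is invariant under the shifts $S_tf=f(t+\cdot)$, and contains $\mathcal G=\{g_\eta\}$.

An eigenvalue of $d/dt$ on $\mathcal F/\mathcal G$ is called *competing*. Every competing eigenvalue is an eigenvalue of $A_s$ or $A_c$, and every eigenvalue of $A_c$ is competing. Stable eigenvalues compete unless they cancel. For instance, let $\lambda$ be simple and stable with eigenvector $v$, and let $-\lambda$ not be an eigenvalue of $A$. With $G(s)=C(sI-A)^{-1}B$, the corresponding output is $-G(-\lambda)^TQCv\,e^{\lambda t}$. So $\lambda$ competes exactly when $G(-\lambda)^TQCv\ne0$.

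The problem is *normal* if, for each nonzero $f\in\mathcal F$, $h$ is differentiable at $f(t)$ for almost all $t$; compare [12]. This always holds for one input and for strictly convex $U$. For a polytope it means that no edge is orthogonal to $f(t)$ for all $t$. For normal problems put

$$u_f=\nabla h(f(\cdot)),\qquad X(f)=X[u_f].$$

If $f_n\to f\ne0$, then $u_{f_n}\to u_f$ almost everywhere, so $X$ is continuous on $\mathcal F\setminus\{0\}$. By (4), $X(f)\in\partial\mathcal C$ if and only if $u_f=u_g$ almost everywhere on $[0,\infty)$ for some nonzero $g\in\mathcal G$.

## III. MAIN RESULTS

*Theorem 3.1: (margin criterion) For a normal problem, the margin is uniform if and only if both of the following hold:*

(R) *$\operatorname{Re}\lambda>-a$ for every competing eigenvalue $\lambda$;*

(N) *there are no $f\in\mathcal F\setminus\mathcal G$ and $g\in\mathcal G\setminus\{0\}$ with $u_f=u_g$ almost everywhere on $[0,\infty)$.*

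*More precisely:*

(a) *Let* (R) *and* (N) *hold. For each $\varepsilon>0$ there are $\delta_1,\varepsilon_1>0$ and a class $\mathcal K$ function $\alpha$ such that every $\delta$-chain with $\delta\le\delta_1$ and $z_0\in\mathcal D_\varepsilon$ stays in $\mathcal D_{\varepsilon_1}$ and satisfies*
$$|z_i|\le\alpha(|z_0|)e^{-ci}+K\delta.$$

(b) *Otherwise, for all $\varepsilon\in(0,d(0))$ and $\delta>0$, some $\delta$-chain from $\mathcal D_\varepsilon$ leaves the closure of $\operatorname{dom}V$. If* (R) *holds and* (N) *fails, or if a competing eigenvalue has $\operatorname{Re}\lambda<-a$, then even unperturbed optimal trajectories from $\mathcal D_\varepsilon$ come arbitrarily close to the boundary.*

The last situation is not peculiar to the receding horizon implementation. The quantity $\int_t^\infty h(g_\eta)+(e^{-A_u^Tt}\eta)\cdot x^u(t)$ is nonnegative on $\operatorname{dom}V$. Whatever the input, its derivative is at most $(e^{-A_u^Tt}\eta)\cdot w^u$. A disturbance of size $Kd(x)$ acting for one unit of time therefore expels the state $x$ under any controller.

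*Corollary 3.2: (one input) With one input, the margin is uniform if and only if*

$$\operatorname{Re}\lambda+\operatorname{Re}\mu>0\quad\text{and}\quad\operatorname{Im}\lambda\ne\operatorname{Im}\mu \tag{6}$$

*for every competing eigenvalue $\lambda$ and every eigenvalue $\mu$ of $A_u$.*

*Theorem 3.3: (exponentially small margin) Let there be one input, let $A_u$ be scalar, and let $A_c$ be nilpotent of order $k\geq1$. If $Av=0$ and $v\ne0$, then for large $L$,*

$$\exp(-KL^{1/k})\le\delta^*(Lv)\le\exp(-cL^{1/k}).$$

Normality is assumed in the rest of this section. A *pure mode* is an element $e^{\beta t}\psi(t)$ of $\mathcal F$, where $\beta$ is real and $\psi\ne0$ is a real trigonometric polynomial with arbitrary frequencies.

*Lemma 3.4: (pure modes) If* (R) *holds and* (N) *fails, there are pure modes $f_0=e^{\beta t}\psi_1$ with $\beta>-a$ and $g_0=e^{\beta't}\psi_2\in\mathcal G$ such that $u_{f_0}=u_{g_0}$. Moreover, $e^{-\beta t_n}S_{t_n}f_0\to f_0$ along some multiples $t_n\to\infty$ of $\Delta$.*

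*Proof.* Let $f,g$ violate (N). As $t\to\infty$,

$$f=t^je^{\beta t}(\psi_1+o(1)),\qquad g=t^{j'}e^{\beta't}(\psi_2+o(1)),$$

and $\beta>-a$ by (R). Invariance under differentiation gives $f_0\in\mathcal F$ and $g_0\in\mathcal G$. By Dirichlet's approximation theorem, $\psi_1(t_n+\cdot)\to\psi_1$ and $\psi_2(t_n+\cdot)\to\psi_2$ along suitable multiples of $\Delta$. Positive multiples of $S_{t_n}f$ and $S_{t_n}g$ then tend to $f_0$ and $g_0$, and the equality of the inputs passes to the limit. ∎

*Proof of Corollary 3.2 from Theorem 3.1.* The first part of (6) is (R); assume it. Now $u_f$ depends only on the sign of $f$. If $\operatorname{Im}\lambda=\operatorname{Im}\mu=\omega$, then $e^{t\operatorname{Re}\lambda}\cos\omega t$ and $e^{-t\operatorname{Re}\mu}\cos\omega t$ violate (N). Conversely, if (N) fails, Lemma 3.4 gives $\psi_1\psi_2\ge0$. This product is a nonzero trigonometric polynomial, so its mean is positive. Hence $\psi_1$ and $\psi_2$ share a frequency. ∎

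### A. Large states

For $u\in U$ define

$$e(q,u)=\rho(q)-q\cdot u+\tfrac12u^TRu\ \ge\ c\,|u-\nabla\rho(q)|^2.$$

For two optimal trajectories,

$$\frac d{dt}(p-p')\cdot(x-x')=(x-x')^TM(x-x')+e(q,u')+e(q',u).$$

Consequently,

$$\int_0^\infty e(q,u')\,dt\le|p(0)-p'(0)|\,|x(0)-x'(0)|. \tag{7}$$

Along an optimal trajectory, $\dot\zeta=\mathbf H\zeta+(Bu,0)$. Let $P$ be the spectral projection onto $Z$. Since $\zeta(\cdot)$ is bounded and $U$ is compact, $|(I-P)\zeta|\le K$. For $x\in\operatorname{dom}V$, let $f_x\in\mathcal F$ be the output generated by $P\zeta$, where $\zeta=(x,-\nabla V(x))$. Then $t\mapsto f_{\Phi_tx}$ solves the linear equation of the shift group with a uniformly bounded forcing term. Also, $q=f_x+O(1)$ on bounded time intervals.

Suppose $(v,w)$ is an eigenvector of $\mathbf H$ for an imaginary eigenvalue $\mathrm i\omega$. Then $v^*Mv=((A-\mathrm i\omega I)v)^*w=0$, so $v=0$ by observability. Controllability then gives $B^Tw\ne0$. Hence the subspace $Z_0\subset Z$ of solutions with zero output consists of decaying solutions. By controllability, an element of $Z_0$ is determined by its $x$-part.

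Adding a solution in $Z_0$ to an optimal solution of (2) gives another optimal solution, with the same $u$, $x^c$, $x^u$ and $f_x$. By such a translation any state can be *reduced*, meaning that $|\zeta|\le K(1+|f_x|)$.

*Lemma 3.5: (large states)*

(a) *If $|f_{x_n}|\to\infty$ and $f_{x_n}/|f_{x_n}|\to f$, then the optimal inputs tend to $u_f$ almost everywhere, and $(\Phi_tx_n)^u\to X(S_tf)$ for each $t\ge0$.*

(b) *On any set where $f_x$ is bounded, $d$ is bounded away from zero.*

(c) *Let $q_n,u_n^*$ be optimal for $x_n$. If inputs $u_n$ satisfy $\int_0^\Delta e(q_n,u_n)\,dt=o(1+|f_{x_n}|)$, then $u_n-u_n^*\to0$ in $L^1(0,\Delta)$.*

(d) *$\Phi_\Delta$ is uniformly continuous on $\operatorname{dom}V$.*

*Proof.* (a) We have $q_n/|f_{x_n}|\to f$ locally uniformly. After division by $|f_{x_n}|$, the quadratic term in the definition of $\rho$ tends to zero, and the maximizer of $f(t)\cdot u$ over $U$ is unique for almost all $t$.

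(b) Reduce the states. They and their gradients are then bounded, so they cannot accumulate at the boundary.

(c) Pass to subsequences. If $f_{x_n}$ is bounded, use the quadratic lower bound on $e$. In the situation of (a), $\int_0^\Delta(h(f)-f\cdot u_n)\,dt\to0$. So $u_n\to u_f$ in measure, as does $u_n^*$.

(d) Let $|x-x'|\le1$ and $|f_x|\ge|f_{x'}|$. The difference $\zeta-\zeta'$ is within $K(1+|f_x|)$ of an element of $Z_0$. That element is controlled by its $x$-part, so $|p-p'|\le K(1+|f_x|)$. Now apply (7) and (c). ∎

### B. A gradient estimate

Put $A_c$ in complex Jordan form. In a block $\nu$ of size $k=k_\nu$ with eigenvalue $\mathrm i\omega$, the coordinates $\xi_l$ of $x^c$ and the dual coordinates $\pi_l$ of $p^c$ satisfy

$$\dot\xi_l=\mathrm i\omega\xi_l+\xi_{l-1}+O(1),\qquad \dot\pi_l=\mathrm i\omega\pi_l-\pi_{l+1}+O(|x|), \tag{8}$$

for $l=1,\dots,k$, with $\xi_0=\pi_{k+1}=0$. Define

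$$\tau_\nu(x)=\max\{1,|\xi_1|,|\xi_2|^{1/2},\dots,|\xi_k|^{1/k}\},\qquad N(x)=1+|x^s|+\sum_\nu\tau_\nu(x)^{2k_\nu}.$$

Along solutions of $\dot x=Ax+O(1)$, each $\tau_\nu$ is uniformly Lipschitz in $t$. Thus $N$ changes by a bounded factor over bounded time intervals. The same is true under bounded displacements.

*Lemma 3.6: (gradient estimate) On $\mathcal D_\varepsilon$, $|\nabla V(x)|\le KN(x)$.*

*Proof.* Take an optimal trajectory from $\mathcal D_\varepsilon$ and let $N_0=N(x(0))$. System (5) has a solution with initial state $(x^s(0),0,0)$ that is bounded by $K|x^s(0)|e^{-ct}$. Subtract it from $(x,p)$ and keep the notation. The new pair solves $\dot\zeta=\mathbf H\zeta+(Bu,0)$ with the same input and tends to zero. Now $|x^s|+|x^u|\le K$ and

$$h(q)-q\cdot u\le KN_0. \tag{9}$$

Let $\Lambda$ be the least number $\ge N_0$ such that, with $T_\nu=\Lambda^{1/(2k_\nu)}$, the quantities

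$$\Xi_l=e^{-\mathrm i\omega t}\xi_l/T_\nu^{\,l},\qquad \Pi_l=e^{-\mathrm i\omega t}\pi_l/T_\nu^{\,2k_\nu+1-l}$$

have modulus at most $1$ in all blocks and for all $t\ge0$. Then $|x|\le K\Lambda^{1/2}$ and $|p^c|\le K\Lambda$. Integrating from infinity gives $|p^s|\le K\Lambda^{1/2}$.

With $\eta=p^u(0)$ we also have $p^u=e^{-A_u^Tt}\eta+O(\Lambda^{1/2})$, so $|q-g_\eta|\le K\Lambda$. By (4) and (9),

$$\varepsilon|\eta|\le K\int_0^\infty\min\{\Lambda,|\eta|e^{-at/2}\}\,dt\le K(\Lambda|\eta|)^{1/2}.$$

Hence $|p|\le K\Lambda$ for all $t$. It remains to show that $\Lambda\le KN_0$.

Suppose $\Lambda/N_0\to\infty$ along a sequence of trajectories. Then $\Xi\to0$ at $t=0$, while the supremum of all $|\Xi_l|,|\Pi_l|$ equals $1$. Let $j$ be the smallest block size for which this supremum, taken over blocks of size $j$, does not tend to zero. Along a subsequence, choose times $t_n$ at which these blocks are bounded away from zero. Put $T=\Lambda^{1/(2j)}$ and $s=(t-t_n)/T$.

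By (8), $\Xi$ and $\Pi$ in the blocks of size $j$ are uniformly Lipschitz in $s$. A subsequence converges locally uniformly, either on $\mathbb R$ or on a half line $[s_0,\infty)$ with $\Xi(s_0)=0$. The limit is nonzero and satisfies

$$\Xi_l'=\Xi_{l-1}\quad(l>1),\qquad \Pi_l'=-\Pi_{l+1}\quad(l<j). \tag{10}$$

Let $\Psi=p\cdot x-\sum_{k_\nu<j}\operatorname{Re}\pi^*\xi$. Each subtracted term has derivative $O(|x||\xi|+|\pi|)$, which is $o(\Lambda)$ by the choice of $j$. So (9) gives

$$\dot\Psi\ge x^TMx+c|q|-o(\Lambda).$$

Observability and controllability give

$$\int_t^{t+1}(x^TMx+|q|)\ge c\big(|x(t)|^2+|p(t)|\big)-K\Lambda^{1/2}.$$

Blocks larger than $j$ contribute $O(\Lambda T_\nu)=o(\Lambda T)$ to $\Psi$. The stable and unstable parts contribute $O(\Lambda)$. Thus $\Psi/(\Lambda T)$ tends to $\bar\Psi=\sum_{k_\nu=j}\operatorname{Re}\Pi^*\Xi$, and for $s_1<s_2$,

$$\bar\Psi(s_2)-\bar\Psi(s_1)\ge c\int_{s_1}^{s_2}\sum_{k_\nu=j}\big(|\Xi_j|^2+|\Pi_1|\big)\,ds.$$

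As $\bar\Psi$ is bounded, the integral over the whole domain is finite. By (10) and repeated use of Barbalat's lemma, $\Xi\to0$ at each infinite end. Therefore $\bar\Psi$ vanishes at both ends, and the integral is zero. Then $\Xi_j=\Pi_1=0$, and by (10) the whole limit vanishes. This is a contradiction. ∎

### C. Sufficiency

*Lemma 3.7: (repulsion from the boundary) Let* (R) *and* (N) *hold. There is $\varepsilon_0>0$ such that, for each $\varepsilon>0$, there are $\varepsilon'>0$ and $T$ with $\Phi_t\mathcal D_\varepsilon\subset\mathcal D_{\varepsilon'}$ for $t\ge0$ and $\Phi_t\mathcal D_\varepsilon\subset\mathcal D_{\varepsilon_0}$ for $t\ge T$.*

*Proof.* By (R), $\mathcal G$ has a shift invariant complement in $\mathcal F$. Write $f_x=g_x+r_x$ accordingly, with $g_x\in\mathcal G$, and set $\vartheta(x)=|g_x|/(1+|r_x|)$. Choose $0<a_1<a_2<a$ with $\operatorname{Re}\lambda>-a_1$ for all competing $\lambda$. Variation of constants, forwards for $g$ and backwards for $r$, gives

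$$|g_{\Phi_tx}|\le K\big(e^{-a_2t}|g_x|+1\big),\qquad 1+|r_x|\le Ke^{a_1t}\big(1+|r_{\Phi_tx}|\big).$$

Hence

$$\vartheta(\Phi_tx)\le Ke^{-(a_2-a_1)t}\vartheta(x)+K, \tag{11}$$

with $K$ independent of $x\in\operatorname{dom}V$.

If $\vartheta(x_n)\to\infty$, then $|f_{x_n}|\to\infty$ and every limiting direction lies in $\mathcal G$. Lemma 3.5(a) gives $d(x_n)\to0$. So $\vartheta$ is bounded on $\mathcal D_\varepsilon$.

Suppose next that $\vartheta(x_n)$ is bounded and $d(x_n)\to0$. By Lemma 3.5(b), $|f_{x_n}|\to\infty$. Any limiting direction $f$ lies outside $\mathcal G$ and has $X(f)\in\partial\mathcal C$, contrary to (N). So $d$ is bounded away from zero where $\vartheta$ is bounded. The lemma now follows from (11). ∎

The next estimate is of Gagliardo-Nirenberg type.

*Lemma 3.8: (summation) If $|z_{i+1}-e^{A\Delta}z_i|\le K$ for all $i$, then*

$$\sum_{i=i_0}^{i_1}N(z_i)\le K\sum_{i=i_0}^{i_1}(1+|z_i|^2)+\Theta(z_{i_0}),\qquad\Theta=K\sum_\nu\tau_\nu^{2k_\nu+1}.$$

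*Proof.* Interpolate the sequence by a solution of $\dot x=Ax+O(1)$. It suffices to prove, for each block,

$$\int_0^t\tau^{2k}\le K\int_0^t(1+|\xi_k|^2)+K\tau(0)^{2k+1}.$$

By (8),

$$e^{\mathrm i\omega r}\xi_k(s-r)=\sum_l\xi_l(s)\frac{(-r)^{k-l}}{(k-l)!}+O(1+r^k).$$

Let $0<\kappa\le1$ and $\tau=\tau(s)>1$. On $0\le r\le\kappa\tau$, the root mean square of the polynomial is at least $c\kappa^{k-1}\tau^k$. The error is at most $K(1+\kappa^k\tau^k)$. Fix $\kappa$ so small that the polynomial dominates for large $\tau$, and that $\kappa\tau(\cdot)$ has Lipschitz constant at most $1/2$. For $s\ge2\kappa\tau(0)$ we obtain

$$\tau(s)^{2k}\le K+\frac K{\tau(s)}\int_{s-\kappa\tau(s)}^s|\xi_k|^2.$$

Integrate in $s$. A time $t'$ occurs in the inner integral only for $s\in[t',t'+2\kappa\tau(t')]$, and then $\tau(s)\ge\frac23\tau(t')$. Fubini's theorem gives the first term of the bound. The interval $s\le2\kappa\tau(0)$ gives the second. ∎

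*Proof of Theorem 3.1(a).* We may assume $\varepsilon\le\varepsilon_0/2$. Take $\varepsilon'\le\varepsilon$ and $T$ from Lemma 3.7, and an integer $I\ge\max\{1,T/\Delta\}$. By Lemma 3.5(d), for small $\delta$ every $\delta$-chain from $\mathcal D_\varepsilon$ stays within $\varepsilon'/2$ of the unperturbed orbit for $I$ steps. It then lies in $\mathcal D_\varepsilon$ again. So the whole chain stays in $\mathcal D_{\varepsilon_1}$, where $\varepsilon_1=\varepsilon'/2$.

Convexity, (3) and Lemma 3.6 give

$$V(z_{i+1})\le V(\Phi_\Delta z_i)+\delta|\nabla V(z_{i+1})|\le V(z_i)-c_0|z_i|^2+\sigma N(z_i)$$

whenever $K\delta\le\sigma$. For small $\sigma>0$, Lemma 3.8 yields

$$V(z_{i_1+1})\le V(z_{i_0})+\sigma\Theta(z_{i_0})-\sum_{i=i_0}^{i_1}\Big(\frac{c_0}2|z_i|^2-K\sigma\Big). \tag{12}$$

Outside a ball of radius $K\sqrt\sigma$, each term of the sum is at least $\sigma$. So the chain reaches this ball, with the number of steps and the intermediate states bounded in terms of $|z_0|$ and $\sigma$. Applying (12) from the most recent visit to the ball gives $V(z_i)\le K\sigma$ from then on.

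Fix $\sigma$ so small that this sublevel set lies where $\Phi_\Delta$ is linear and exponentially stable. The asserted estimate follows. For small $|z_0|$ the chain never leaves the linear region, so $\alpha$ can be taken of class $\mathcal K$. ∎

### D. Necessity

*Lemma 3.9: (realization of modes) Let $(v,\bar p)\in Z$, with $v^c=0$ and $v^u=0$, have output $\bar f\notin\mathcal G$. Consider states $x_L$, $L\to\infty$, of one of two kinds:*

(a) *The solution of (5) from $(v,\bar p)$ decays, and $x_L=Lv+y_L$ with $y_L$ in a compact subset of $\operatorname{dom}V$.*

(b) *$v=0$, and $x_L$ minimizes $V(x)+L\bar p^c\cdot x^c$ subject to $x^s=0$, $x^u=0$.*

*Then every sequence $L\to\infty$ has a subsequence along which $f_{x_L}/L\to f\in\bar f+\mathcal G$ and $x_L^u\to X(f)$.*

*Proof.* Let $p_L=-\nabla V(x_L)$. We first show that $x_L/L\to v$ and $p_L^c/L\to\bar p^c$.

In case (a), let $\bar x(t)=e^{At}v$, and let $x(\cdot)$ be a trajectory of finite cost from $y$. Then

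$$\int_0^\infty\bar x^TMx\,dt=-\bar p\cdot y-\int_0^\infty\bar f\cdot u\,dt.$$

Expanding the cost from $Lv+y$ shows that the convex function

$$W_L(y)=V(Lv+y)-\frac{L^2}2\int_0^\infty\bar x^TM\bar x\,dt+L\bar p\cdot y$$

satisfies $-KL\le W_L(y)\le KL+V(y)$, with $K$ independent of $y$. For a unit vector $n$ in the center subspace and any fixed $r>0$,

$$\nabla W_L(y_L)\cdot n\le\frac{W_L(y_L+rn)-W_L(y_L)}r\le\frac{2KL}r+O(1).$$

Since $r$ is arbitrary, $p_L^c/L\to\bar p^c$.

In case (b), $p_L^c=L\bar p^c$ and $V(x_L)\le KL|x_L^c|$. By (3), for every $I$,

$$V(x)\ge\frac{c_0}2\sum_{i\le I}|e^{A_ci\Delta}x^c|^2-K_I.$$

No nonzero orbit of $A_c$ tends to zero. By Dini's theorem, these quadratic forms therefore increase to infinity uniformly on the unit sphere. Hence $V(x)/|x^c|^2\to\infty$ as $|x^c|\to\infty$, and $x_L=o(L)$.

In both cases, every limit of $(x_L,p_L)$ divided by a factor tending to infinity lies in $Z$. An element $(0,p)$ of $Z$ with $p^c=0$ has $p^s=0$, so its output is in $\mathcal G$. If $|p_L|/L$ were unbounded, dividing by $|p_L|$ would give a nonzero element of this form. Lemma 3.5(a) would then give $d(x_L)\to0$ along a subsequence, which is false. So $(x_L,p_L)/L$ has a limit point, and it differs from $(v,\bar p)$ by an element of this form. Lemma 3.5(a) completes the proof. ∎

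We also note a uniqueness property. Let $f,f'$ be nonzero and decaying, with $f-f'\in\mathcal G$ and $X(f)=X(f')$. Then

$$\int_0^\infty f\cdot(u_f-u_{f'})\,dt+\int_0^\infty f'\cdot(u_{f'}-u_f)\,dt=0.$$

Both integrands are nonnegative, so normality gives

$$u_f=u_{f'}. \tag{13}$$

*Proof of Theorem 3.1(b).* Suppose first that (R) holds and (N) fails. Take $f_0$ and $t_n$ from Lemma 3.4, so that $X(f_0)\in\partial\mathcal C$.

If $\beta<0$, then $f_0$ is the output of a decaying solution, and we use Lemma 3.9(a) with $y_L=0$. If $\beta=0$, then $f_0$ comes from eigenvectors of $\mathbf H$ with imaginary eigenvalues. These have zero $x$-part, and we use Lemma 3.9(b).

Either way we obtain states with $x_L^u=0$ and $f_{x_L}/L\to f\in f_0+\mathcal G$. Since $\beta>-a$, we have $e^{-\beta t_n}S_{t_n}f\to f_0$. Thus

$$\lim_{n\to\infty}\lim_{L\to\infty}(\Phi_{t_n}x_L)^u=X(f_0)\in\partial\mathcal C.$$

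These optimal trajectories come arbitrarily close to the boundary at sampling times, and a single small jump expels them.

Now suppose (R) fails. Let $\mathcal F'$ be the spectral subspace of $d/dt$ on $\mathcal F$ for real parts at most $-a$. It contains $\mathcal G$ properly and consists of outputs of decaying solutions. Take $\bar f\in\mathcal F'\setminus\mathcal G$, generated by a decaying solution with initial state $v$. Lemma 3.9(a) with $y_L=0$ gives $f\in\bar f+\mathcal G$ with $X(f)=0$.

Let $P_{\mathcal G}$ project $\mathcal F'$ onto $\mathcal G$, and put

$$T_\kappa=(I+\kappa P_{\mathcal G})S_\Delta,\qquad\kappa>0.$$

This map leaves $\mathcal G$ invariant. Its spectral radius is $(1+\kappa)e^{-a\Delta}$ on $\mathcal G$ and at most $e^{-a\Delta}$ on $\mathcal F'/\mathcal G$. So its spectral subspace for the eigenvalues of largest modulus lies in $\mathcal G$.

Add to $f$ a small element of that subspace, to obtain $f_0$ with a nonzero component in it and with $\operatorname{dist}(X(f_0),\partial\mathcal C)\geq\varepsilon$. Let $f_i=T_\kappa^if_0\in S_{i\Delta}\bar f+\mathcal G$. The directions of the $f_i$ approach $\mathcal G$. Since $X$ is uniformly continuous on the unit sphere, $X(f_i)$ approaches $\partial\mathcal C$. For the same reason, given $\delta\in(0,\varepsilon)$, we can choose $\kappa$ at the outset so that

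$$|X(f_{i+1})-X(S_\Delta f_i)|\le\delta/2\quad\text{for all }i.$$

Let $I$ be the first index with $\operatorname{dist}(X(f_I),\partial\mathcal C)<\delta/4$. Put $z_0=Lv+(0,0,X(f_0))$. For $i<I$, obtain $z_{i+1}$ from $\Phi_\Delta z_i$ by replacing its unstable component with $X(f_{i+1})$. Then $z_i=Le^{Ai\Delta}v+O(1)$ as $L\to\infty$.

Lemma 3.9(a), (13) and Lemma 3.5(a) give $(\Phi_\Delta z_i)^u\to X(S_\Delta f_i)$ for each $i<I$. For large $L$, all jumps are therefore smaller than $3\delta/4$. Changing the last one by at most $\delta/4$ produces a $\delta$-chain that leaves the closure of $\operatorname{dom}V$.

Finally, suppose a competing eigenvalue has $\operatorname{Re}\lambda<-a$. Take instead for $\mathcal F'$ the sum of $\mathcal G$ and the real spectral subspace of $\lambda,\bar\lambda$. The same argument then works with $\kappa=0$, and the unperturbed trajectory from $z_0$ comes within $\delta$ of the boundary. ∎

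### E. The size of the margin

*Proof of Theorem 3.3.* There is one Jordan block, with real coordinates $\xi_l,\pi_l$. By controllability, the coefficient $b_1$ of $u$ in $\dot\xi_1$ is nonzero. Write $A_u=\mu$.

Use the notation from the proof of Lemma 3.6 for the trajectory from $Lv$. Then $\Lambda\asymp L^2$ and $T=\Lambda^{1/(2k)}\asymp L^{1/k}$. By (3), $\int_0^\infty|x|^2\,dt\le KV(x(0))$ along optimal trajectories. Since $|\xi_k|\ge cL$ for a time $cT$, convexity gives

$$cL^2T\le V(Lv)\le|\pi_k(0)\xi_k(0)|\le KT^{2k+1}. \tag{14}$$

In particular, $|\Pi_k(0)|\ge c$.

*Upper bound.* Any sequence $L\to\infty$ has a subsequence along which $\Pi$, as a function of $s=t/T$, converges locally uniformly. By (10), the limit of $\Pi_1$ is not identically zero. It is therefore bounded away from zero on some interval $[s_1,s_2]$ with $s_1>0$.

On this interval, $p^s$, $p^u$ and the $\pi_l$ with $l>1$ are all $o(\Lambda)$. So $q/\Lambda\to b_1\Pi_1$, and the input equals one endpoint of $U$ for a time $(s_2-s_1)T$. By (4), $d\le Ke^{-\mu(s_2-s_1)T}$ at the first sampling time in that period. The sequence was arbitrary, so $\delta^*(Lv)\le e^{-cT}$ for large $L$.

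*Lower bound.* Let $d(x)=e^{-\mu s}$ with $s\ge1$. By (4), the optimal input satisfies $\int_0^s|u-\bar u|\,dt\le K$ for one endpoint $\bar u$ of $U$. On $[0,s]$, $\xi_k$ then differs by $O(s^{k-1})$ from a polynomial of degree $k$ with leading coefficient $b_1\bar u/k!$. Hence

$$V(x)\ge cs^{2k+1}-K.$$

By (14), the set $\Omega=\{V\le V(Lv)\}$ lies in $\mathcal D_\varepsilon$ with $\varepsilon=e^{-KT}$. Its diameter is polynomial in $T$.

From any point within $\varepsilon/2$ of $\Omega$, a constant extreme input brings $x^u$ to zero in time $O(T)$. The cost incurred and the final state are polynomial in $T$. At the final state, $V\le|\nabla V||x|\le KN|x|$ by Lemma 3.6. So $V$ is bounded by a polynomial in $T$ on this neighborhood of $\Omega$. By convexity, it is Lipschitz with constant $e^{KT}$ within $\varepsilon/4$ of $\Omega$.

Fix $r>0$ with $V\le1$ on the ball of radius $r$. For $\delta=e^{-K'T}$ with $K'$ large, and $z_i\in\Omega$,

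$$V(z_{i+1})\le V(z_i)-c_0|z_i|^2+c_0r^2.$$

Either $V$ does not increase, or $V(z_{i+1})\le1+c_0r^2$. Thus $\delta$-chains stay in $\Omega$. ∎

## IV. ALGORITHM

The algorithm of [5] stores pairs $(z,-\nabla V(z))$ obtained by integrating (2) backwards. At each sampling time it finds the stored point nearest to the measured state and holds the corresponding input. The closed loop is thus

$$\dot x=Ax+BF(z_j)+w,\qquad t\in[t_j,t_{j+1}). \tag{15}$$

We say that (15) has *accuracy* $\delta$ if $t_{j+1}-t_j\le\delta$, $|z_j-x(t_j)|\le\delta$ and $|w|\le\delta$. The second bound covers both the mesh of the table and the measurement noise. The next result shows that one accuracy serves arbitrarily large initial states.

*Theorem 4.1: (lookup table) Let there be one input, let the imaginary eigenvalues of $A$ be simple, and let (6) hold. For all $\varepsilon,r>0$ there is $\delta>0$ such that every solution of (15) with accuracy $\delta$ and $x(0)\in\mathcal D_\varepsilon$ stays in $\operatorname{dom}V$, is bounded, and satisfies $\limsup_{t\to\infty}|x(t)|\le r$.*

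*Proof.* We claim that for all $\varepsilon',\delta'>0$ there is an accuracy $\delta$ with the following property. Any solution that stays in $\mathcal D_{\varepsilon'}$ on an interval $[t_0,t_0+T]$, $T\le\Delta$, is within $\delta'$ of $\Phi_{t-t_0}x(t_0)$ on that interval.

The claim implies the theorem. Take $\varepsilon_1$ from Theorem 3.1(a). By Lemma 3.7, choose $\varepsilon'$ so that optimal trajectories from $\mathcal D_{\varepsilon_1}$ stay in $\mathcal D_{2\varepsilon'}$. For small $\delta'$, induction shows that the solution cannot leave $\mathcal D_{\varepsilon'}$ and that the points $x(i\Delta)$ form a $\delta'$-chain. Theorem 3.1(a) then applies.

Suppose the claim fails along a sequence $\delta\to0$, and take $t_0=0$. Translation by a solution in $Z_0$ does not change the inputs, so we may assume $x(0)$ is reduced. If $f_{x(0)}$ is bounded along a subsequence, everything takes place in a compact set where $F$ is Lipschitz. Gronwall's inequality then gives a contradiction. So $L=|f_{x(0)}|\to\infty$.

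We first show that $N(x(0))\le KL$. Let $(\tilde x,\tilde p)$ be the pair obtained by subtraction in the proof of Lemma 3.6. Since $q\cdot u\ge u^TRu$ along optimal trajectories,

$$-\tilde p(0)\cdot\tilde x(0)=\int_0^\infty(\tilde x^TM\tilde x+\tilde q\cdot u)\,dt\ge2V(\tilde x(0))-K|x^s(0)|.$$

As $A_c$ is diagonalizable, $|x^c|$ needs a time of order $|x^c(0)|$ to halve in a suitable norm. Hence $V(\tilde x(0))\ge c|x^c(0)|^3-K$. Also $|\tilde p(0)|+|x^s(0)|\le KL$ and $|\tilde x(0)|\le K+|x^c(0)|$. It follows that $|x^c(0)|^2\le KL$, as required. By Lemma 3.6, $|x|+|\nabla V(x)|\le KL$ in a fixed neighborhood of the solution.

Let $E(t)=V(x(t))+\int_0^t\ell$. The Hamilton-Jacobi equation gives

$$\dot E=e\big(-B^T\nabla V(x),u\big)+\nabla V(x)\cdot w. \tag{16}$$

For an optimal solution $(x^*,p^*)$ of (2), put $\Gamma=V(x)-V(x^*)+p^*\cdot(x-x^*)\ge0$. Differentiation gives

$$\dot E=\dot\Gamma+\tfrac12(x-x^*)^TM(x-x^*)+e(q^*,u)-p^*\cdot w. \tag{17}$$

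Call $t$ *exceptional* if some $z$ satisfies $|z-x(t)|\le K_1\delta$ and $|B^T\nabla V(z)|\le K_1(1+L\delta)$. Exceptional times form a closed set.

For $K_1$ large, every $t$ with $u(t)\ne F(x(t))$ is exceptional. Indeed, join $z_j$ to $\Phi_{t-t_j}z_j$ along the optimal flow, and continue to $x(t)$ along a segment, whose length is $O(\delta)$. The values of $F$ at the two ends differ. Since the input is scalar, $-B^T\nabla V$ takes a value in the bounded interval $RU$ somewhere on this path. Along the first part it varies by at most $KL\delta$. So a suitable $z$ lies on the segment.

At an exceptional time $t$, integrate (2) backwards from $(z,-\nabla V(z))$ over $[t-\theta,t]$, where $\theta=\sqrt\delta$. On this interval $|q^*|\le K(1+L\theta)$ and $|x-x^*|\le K\theta$, and at its right end $\Gamma\le KL\delta$. By (17), the increment of $E$ over its intersection with $[0,T]$ is at most $K(\theta+L\delta)$.

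Working from right to left, cover the exceptional times by at most $1+\Delta/\theta$ such intervals with disjoint interiors. Elsewhere, (16) gives $\dot E\le KL\delta$. Therefore

$$E(T)-E(0)\le K(1+L\sqrt\delta)=o(L).$$

Now use (17) with the optimal solution from $x(0)$, for which $\Gamma(0)=0$. It yields $\int_0^Te(q^*,u)\,dt=o(L)$. Extend $u$ beyond $T$ by the optimal input. Lemma 3.5(c) then gives $u-u^*\to0$ in $L^1$, a contradiction. ∎

For the held input in (15), several inputs and repeated imaginary poles remain open. Theorem 3.1(a) covers those cases, for normal problems, when the table returns the stored optimal input over a whole period.

## V. EXAMPLES

### A. An unstable system with added modes

The unstable example of [5] has

$$A_u=\begin{bmatrix}1&1\\-1&0\end{bmatrix},\qquad B_u=\begin{bmatrix}1\\0\end{bmatrix},$$

with poles $(1\pm\mathrm i\sqrt3)/2$. It has no competing eigenvalues, so its margin is uniform. Append a second controllable subsystem driven by the same input, and take $C=Q=I$. Corollary 3.2 gives the following.

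| Added subsystem | Margin is uniform |
|---|---|
| chain of integrators of any length | always |
| undamped oscillator of frequency $\omega>0$ | exactly when $\omega\ne\sqrt3/2$ |
| first order lag with pole $-\lambda_0<0$ | exactly when $\lambda_0<1/2$ |

Thus a long chain of integrators is harmless here, while a well damped stable mode destroys uniformity.

### B. Pendulum on a cart

The frictionless cart and pendulum, linearized about the upright position, has poles $0,0,\pm\mu$. Let the cart start at rest at distance $L$ from its target, with the pendulum upright. Then $x^u=0$, however large $L$ is. Theorem 3.3 gives

$$e^{-K\sqrt L}\le\delta^*\le e^{-c\sqrt L}$$

for large $L$, for any weights satisfying Assumption 2.1. To accelerate the cart, the regulator leans the pendulum almost to the limit of recovery and keeps it there for a time of order $\sqrt L$.

### C. Several inputs

Let $A=\operatorname{diag}(0,1)$, and let $B$ have nonzero rows $b_0^T$ and $b_1^T$. Condition (R) holds, and the pure modes are the multiples of $b_0$ and of $e^{-t}b_1$. By Theorem 3.1 and Lemma 3.4, if $U$ is a Euclidean ball, the margin is uniform exactly when $b_0$ and $b_1$ are linearly independent.

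If $U$ is a box and $B$ has no zero entry, the problem is normal. The margin is then uniform exactly when the sign patterns of $b_0$ and $b_1$ are neither equal nor opposite. The shape of the input set can therefore decide the matter for one and the same plant.
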